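# An optimal strong composition theorem for decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a strong composition theorem for the expected depth of decision trees, for arbitrary inner functions $f$, input distributions and combining functions $g$. The tradeoff between depth and error for $f$ defines a probability distribution over *prices*. We show that approximating $g\circ f$ on independent inputs costs at least as much as approximating $g$ when each input bit must be bought at an independent price from this distribution.

The theorem loses nothing in depth or in error, not even a constant factor. It is also optimal: every tradeoff curve, once scaled up, is realized by an inner function that asymptotically attains the bound for all $g$ simultaneously. This answers a question of Blanc, Koch, Strassle, and Tan, who proved a strong composition theorem for juntas and asked for the right statement for decision trees. One consequence is a version of O'Donnell's hardness amplification theorem in which the depth increases.

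The same argument gives a worst-case theorem. If the sensitivity graph of $g$ has a subgraph of minimum degree $\Delta$, then computing $g\circ f$ with bounded error costs $\Omega(\Delta)$ times the expected cost of computing $f$ with error $O(1/\Delta)$. The strong XOR lemma and the majority lemma for randomized query complexity are special cases.

## 1 Introduction

An algorithm that calls a subroutine many times pays for it twice. It pays for the number of calls, and it pays to make each call accurate enough that the errors do not accumulate. A *strong composition theorem* says that both expenses are necessary. For

$$(g\circ f)(x^{(1)},\ldots,x^{(k)})=g\big(f(x^{(1)}),\ldots,f(x^{(k)})\big),$$

it says that a coarse approximation of $g\circ f$ needs many more resources than a fine approximation of $f$.

Blanc, Koch, Strassle, and Tan [BKST23] proved such a theorem for juntas, in terms of the noise stability of $g$. They proposed decision trees as the next model, and expected much of the difficulty to lie in finding the correct statement. A junta divides its budget among the $k$ blocks in advance. A tree can discover which blocks are easy and which ones matter, and then move its effort accordingly. Shaltiel [Sha03] showed that this defeats the most natural conjectures even for $g=\mathrm{XOR}$. Strong theorems are now known for particular combiners, such as XOR, majority and the direct product. To our knowledge, no optimal one was known for general $g$.

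**This work.** We determine the best lower bound on the expected depth of $g\circ f$ that follows from the depth–error tradeoff of $f$ (Theorem 1). Among functions with a given tradeoff, the easiest to compose are those whose inputs announce their own difficulty and then behave like a parity of that length. These functions generalize Shaltiel's example, and they are extremal for every $g$. The proof is an exact simulation, which also yields a strong composition theorem for worst-case randomized query complexity (Theorem 2).

## 2 Our results and techniques

### 2.1 First main result: A strong composition theorem for decision trees

Let $f:\{\pm1\}^n\to\{\pm1\}$ and let $\mathcal D$ be a distribution with $\mu:=\mathbb E_{\mathcal D}[f]\in(-1,1)$. We write $\mathrm{Depth}_{\mathcal D}(f,\delta)$ for the least expected number of queries of a randomized decision tree with error at most $\delta$. Cost and error are both averaged over $x\sim\mathcal D$ and the tree's coins. We call $\delta\mapsto\mathrm{Depth}_{\mathcal D}(f,\delta)$ the *cost curve* of $f$. Composed functions are measured under $\mathcal D^k$, and we usually drop the subscript.

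#### 2.1.1 Context and motivation: Counterexamples to natural composition theorems

Two false conjectures indicate what form the theorem must take. Both fail for the Tribes function, as we prove in Appendix A.

**Conjecture 1.** *If $g$ is noise sensitive at rate $\delta$, then $\mathrm{Depth}(g\circ f,\frac13)$ is at least about $\mathrm{Depth}(g,\frac13)\cdot\mathrm{Depth}(f,\delta)$.*

This fails by a factor $k^{\Omega(1)}$. If $f$ is easy on most inputs, a tree can solve the easy blocks first. What remains is a random restriction of $g$, which may be much simpler than $g$.

**Conjecture 2.** *The complexity of $g\circ f$ is approximately determined by $g$ and the cost curve of $f$.*

The theorem of [BKST23] has this form. For trees, two balanced inner functions can have the same cost curve up to an additive constant, while their compositions differ in cost by a factor $k^{\Omega(1)}$. In our example, a cheap tree for the first function knows when it has failed, and a cheap tree for the second does not.

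The question to ask is therefore extremal. Given the cost curve of $f$, how easy can $g\circ f$ be?

#### 2.1.2 Our strong composition theorem

**Definition 1 (Randomly priced queries).** Let $H\ge0$ be a finitely supported random variable with $\Pr[H>0]\le1-|\mu|$. Draw $k$ independent pairs $(h_i,y_i)$ in which

- $h_i$ is distributed as $H$, and
- $y_i\in\{\pm1\}$ has mean $\mu$, and is uniform conditioned on any positive value of $h_i$.

A *priced algorithm* sees all the prices $h_i$. It may adaptively buy bits $y_i$, paying $h_i$ for each. We write $\mathrm{Price}_{\mu,H}(g,\varepsilon)$ for the least expected payment of a randomized priced algorithm that computes $g(y)$ with error at most $\varepsilon$.

When $\mu=0$, the string $y$ is uniform and independent of the prices.

**Definition 2 (Price distribution).** The price distribution $H_f$ is the law of

$$-\frac12\cdot\frac{d}{d\delta}\mathrm{Depth}_{\mathcal D}(f,\delta),\qquad \delta\text{ uniform in }[0,\tfrac12].$$

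So $H_f$ records the marginal cost of accuracy. For the parity of $n$ uniform bits it is identically $n$.

> **Theorem 1 (Part I: The lower bound).** For all $f$ and $\mathcal D$ as above, all $g:\{\pm1\}^k\to\{\pm1\}$, and all $\varepsilon\ge0$,
> $$\mathrm{Depth}_{\mathcal D^k}(g\circ f,\varepsilon)\ \ge\ \mathrm{Price}_{\mu,H_f}(g,\varepsilon).$$

> **Theorem 1 (Part II: Optimality).** For every such $(f,\mathcal D)$ there is a constant $c$ with the following property. For each $M\ge1$ there is a pair $(f_M,\mathcal D_M)$ with mean $\mu$ such that, for all $\delta$,
> $$M\cdot\mathrm{Depth}(f,\delta)\le\mathrm{Depth}(f_M,\delta)\le M\cdot\mathrm{Depth}(f,\delta)+c,$$
> and, for all $k$, $g$ and $\varepsilon$,
> $$M\cdot\mathrm{Price}_{\mu,H_f}(g,\varepsilon)\le\mathrm{Depth}(g\circ f_M,\varepsilon)\le M\cdot\mathrm{Price}_{\mu,H_f}(g,\varepsilon)+ck.$$

Consider any lower bound that uses only the mean of $f$ and a lower bound on its cost curve, and that scales linearly with the curve. Letting $M\to\infty$ shows that it cannot exceed Part I for any $g$ or $\varepsilon$.

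**Corollary: Composition through random restrictions.** Often only one point of the cost curve is known. Define

$$\mathrm{Res}_p(g,\varepsilon):=\mathrm{Price}_{\mu,\mathrm{Ber}(p)}(g,\varepsilon).$$

Here each coordinate is *live* with probability $p$, and the others are revealed for free, giving a random restriction $\rho$. Thus $\mathrm{Res}_p$ is the average depth needed to approximate $g_\rho$, with the error also averaged over $\rho$.

**Corollary 1.** *If $\delta>0$ and $\mathrm{Depth}(f,\delta)>0$, then for all $g$ and $\varepsilon$,*

$$\mathrm{Depth}(g\circ f,\varepsilon)\ \ge\ \frac{\mathrm{Res}_{2\delta}(g,\varepsilon)}{2\delta}\cdot\mathrm{Depth}(f,\delta).$$

This repairs Conjecture 1. The parameters $\delta$ and $\varepsilon$ are unrelated, so we may take $\delta\ll\varepsilon$.

**Corollaries: Noise sensitive functions strongly amplify depth.** The *advantage* of an algorithm is $1-2\cdot\text{error}$. We write $\mathrm{Stab}_\alpha(g)=\sum_S\hat g(S)^2\alpha^{|S|}$ and $\mathrm{NS}_\delta(g)=\frac12(1-\mathrm{Stab}_{1-2\delta}(g))$.

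**Corollary 2.** *Let $\delta>0$ and $d=\mathrm{Depth}(f,\delta)>0$. A tree of expected depth $q$ has advantage at most*

$$\mathbb E_\rho\big|\mathbb E[g_\rho]\big|+\frac{2\delta q}{d}$$

*on $g\circ f$, where $\rho$ leaves each coordinate live with probability $2\delta$. If $\mu=0$, the first term is at most $\sqrt{\mathrm{Stab}_{1-2\delta}(g)}$.*

The first term is the *expected bias* from O'Donnell's hardness amplification theorem for circuits [OD02]. His conclusion applies to circuits smaller than those for which $f$ is hard. Corollary 2 applies up to depth $o(d/\delta)$, which can be much larger than $d$.

For symmetric $g$, the lower bound is matched for every balanced $f$ in the regime of constant error, up to constant factors in cost and error.

**Corollary 3.** *Let $\mu=0$, let $g$ be symmetric, let $0<\delta<\frac14$, and put $\nu=\mathrm{NS}_\delta(g)$. Then*

$$\mathrm{Depth}(g\circ f,\tfrac\nu4)\ge\frac{\nu^2}{32}\,k\cdot\mathrm{Depth}(f,2\delta)
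\qquad\text{and}\qquad
\mathrm{Depth}(g\circ f,\nu)\le k\cdot\mathrm{Depth}(f,\tfrac\delta2).$$

For trees of bounded worst-case depth, our simulation also has an exponential tail bound (Lemma 5). We illustrate it with XOR.

**Corollary 4.** *For $\delta>0$ and $0<\eta<1$, a tree of worst-case depth less than $(1-\eta)k\cdot\mathrm{Depth}(f,\delta)$ has advantage at most $2\exp(-\eta^2\delta k/4)$ on $\mathrm{XOR}_k\circ f$.*

### 2.2 Second main result: The necessity of error reduction

Let $\overline{\mathrm R}_\varepsilon(f)$ be the least worst-case expected number of queries of a randomized tree with error at most $\varepsilon$ on every input in the domain of $f$. If $g$ has a bounded-error algorithm making $r$ queries, the usual algorithm for $g\circ f$ answers each of them by computing $f$ with error $O(1/r)$. Ben-David, Göös, Kothari, and Watson [BGKW20] asked when this error reduction is necessary. We give a general sufficient condition.

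The *sensitivity graph* of $g$ joins two inputs in its domain if they differ in one coordinate and have different values. Let $\Delta(g)$ be the largest minimum degree of a nonempty subgraph of this graph.

> **Theorem 2.** Let $f$ and $g$ be possibly partial Boolean functions with $\Delta=\Delta(g)\ge1$. For $0<\varepsilon\le\frac1{64}$,
> $$\overline{\mathrm R}_\varepsilon(g\circ f)\ \ge\ \frac\Delta4\cdot\overline{\mathrm R}_{8\varepsilon/\Delta}(f).$$

For constant $\varepsilon$, the usual algorithm is therefore optimal up to a constant factor, for every $f$, whenever $\Delta(g)=\Omega(r)$. We have $\Delta(\mathrm{XOR}_k)=k$, and $\Delta(\mathrm{Maj}_k)=(k+1)/2$ for odd $k$. These cases recover the strong XOR lemma of Brody, Kim, Lerdputtipongporn, and Srinivasulu [BKLS20] and the majority lemma of Göös and Maystre [GM21].

For total $g$ we have $\Delta(g)\ge\mathrm{Inf}(g)/2$, where $\mathrm{Inf}$ denotes total influence. This gives a lower bound in the noisy query model of [FRPU94].

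**Corollary 5.** *Suppose each query answer is flipped independently with probability $\frac13$. Then computing a total function $g$ with error at most $\frac13$ on every input requires $\Omega(\mathrm{Inf}(g)\log\mathrm{Inf}(g))$ queries.*

Gu, Li, and Xu [GLX25] proved this bound when $\mathrm{Inf}(g)=\Omega(k)$.

### 2.3 Proof overview

Suppose an observation predicts a uniform bit with optimal error $\delta$. It is well known that the observation can be generated from a copy of the bit that is erased with probability $2\delta$. We need an interactive form of this fact that also accounts for cost.

Our simulator answers queries to block $i$ without looking at $y_i$ for as long as it can. During this time we call the block *sealed*. For every history of queries to the block, we track how much probability mass is still sealed at each price. We maintain one invariant: *the sealed mass, viewed as a priced problem, is no harder than what remains of $f$.*

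A query reduces the remaining hardness of $f$ by at most the cost of that query, at every exchange rate between cost and error. A decomposition lemma for concave functions turns this into a division of the sealed mass into three parts. Two parts follow the two possible answers and preserve the invariant. The third is bought, and its total price is at most the cost of the query.

## 3 Other related work

**XOR lemmas and direct products.** Drucker [Dru12] proved direct product theorems and an XOR lemma using a martingale that tracks the remaining hardness of each block. Our potential is in that spirit. Blais and Brody [BB19] proved a strong direct sum theorem for worst-case expected cost, and [BKST24] proved a distributional one using the hardcore lemma. Further results are due to Hoza [Hoz24] and to Ben-David and Blais [BB25]. Corollary 4 belongs to this line of work and is included as an illustration. What is new here is the exact extremal statement for arbitrary $g$.

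**Worst-case composition.** Answering inner queries while postponing the outer query is a familiar technique [GLSS19, BB20, BBGM22]. The closest simulation to ours is that of Ben-David, Blais, Göös, and Maystre [BBGM22]. Their linearised complexity plays the role of a single price common to all blocks. Pednekar and Podder [PP26] recently proved $\mathrm R(g\circ f)=\Omega(\mathrm R(g)\mathrm R(f)/\log(k+1))$ for bounded-error randomized query complexity.

These theorems choose a hard distribution for $f$ and do not exploit hardness at small error. Theorem 1 does exploit it, under any prescribed distribution. Theorem 2 is incomparable with [PP26]. Its closest predecessor is [GM21], which reduces strong composition for a given outer function to a lower bound for one particular inner function.

For other models, see Ben-David and Ebtehaj [BE26] on distributional quantum query complexity, and Sawettamalya [Saw26] on an influence-based bound in communication complexity.

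**Prices and concave orders.** Priced queries were studied by Charikar et al. [CFG+02]. Encoding a value function as $t\mapsto\mathbb E\min(H,t)$ has a counterpart in bandit theory, where it gives bounds for selection problems [Whi80, BS13, CCHS24]. Lemma 2 is a finite form of a classical decomposition property of concave orders; see Strassen [Str65]. We include its proof.

## 4 Discussion and future work

Theorem 1 reduces the search for composition bounds in terms of the cost curve to a question about $g$ alone. Estimating $\mathrm{Price}_{\mu,H}(g,\varepsilon)$ for natural families, such as monotone functions, is a concrete next step. It would also be useful to know which $g$, besides symmetric ones, admit a matching upper bound for every $f$.

Our proof uses the fact that each query touches one block. Parity decision trees and communication protocols lack this property, and we do not know whether a comparable simulation exists for them.

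## 5 Preliminaries

We assume that trees never repeat a query. For a deterministic tree $T$, let $\mathrm{cost}(T,x)$ be the number of queries it makes on $x$. Let $\mathrm{cost}(T)$ and $\mathrm{err}(T)$ be its expected cost and its error for $f$ under $\mathcal D$. If $f$ is partial, $\mathcal D$ is supported on its domain.

Put $\pi_b=\Pr_{\mathcal D}[f=b]$. For $y\in\{\pm1\}^k$, let $\mathcal D_y$ be $\mathcal D^k$ conditioned on $f(x^{(i)})=y_i$ for all $i$. We write $y^{i\to b}$ for $y$ with its $i$th coordinate set to $b$.

**Definition 3 (Domination).** The pair $(f,\mathcal D)$ *dominates* a finitely supported $H\ge0$ if, for every deterministic tree $T$ and every $t\ge0$,

$$\mathrm{cost}(T)+2t\cdot\mathrm{err}(T)\ \ge\ \mathbb E\min(H,t).$$

Taking $T$ constant and $t$ small shows that domination implies $\Pr[H>0]\le2\min_b\pi_b=1-|\mu|$, as Definition 1 requires.

**Lemma 1.** *The pair $(f,\mathcal D)$ dominates $H_f$. Moreover, $\mathrm{Price}_{\mu,H_f}(\mathrm{id},\delta)=\mathrm{Depth}(f,\delta)$ for all $\delta$, where $\mathrm{id}$ is the identity on one bit.*

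*Proof.* Write $C(\delta)=\mathrm{Depth}(f,\delta)$. Randomized trees are mixtures of finitely many deterministic ones. Hence $C$ is convex, nonincreasing and piecewise linear, with $C(\frac12)=0$. So $h=-C'/2$ is a nonnegative, nonincreasing step function. For $\delta\le\frac12$,

$$C(\delta)+2t\delta=2\int_\delta^{1/2}h(u)\,du+2\int_0^\delta t\,du\ \ge\ 2\int_0^{1/2}\min(h(u),t)\,du=\mathbb E\min(H_f,t).$$

Taking $\delta=\min(\mathrm{err}(T),\frac12)$ proves domination.

A priced algorithm for $\mathrm{id}$ errs with probability $\frac12$ whenever it declines a positive price. It is therefore optimal to decline the most expensive $2\delta$ of the probability mass, or all positive prices if they have less mass than that. This costs $2\int_\delta^{1/2}h=C(\delta)$. ∎

## 6 Simulating decision trees with priced queries

Both main theorems follow from the next statement.

**Theorem 3 (Simulation).** *Suppose $(f,\mathcal D)$ dominates $H$. Let $T$ be a randomized decision tree on $k$ blocks, and let $q_i(y)$ be its expected number of queries to block $i$ under $\mathcal D_y$. There is a priced algorithm for $(\mu,H)$ such that, conditioned on any $y\in\{\pm1\}^k$:*

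1. *its output has the same distribution as the output of $T$ under $\mathcal D_y$;*
2. *for every $i$, its expected payment for $y_i$ is at most*
$$\frac1{2\pi_{y_i}}\sum_{b=\pm1}\pi_b\,q_i(y^{i\to b}).$$

Averaging item 2 over $y$ and summing over $i$ bounds the expected total payment by the expected cost of $T$ under $\mathcal D^k$. Together with item 1, this gives

$$\mathrm{Depth}(g\circ f,\varepsilon)\ge\mathrm{Price}_{\mu,H}(g,\varepsilon)\quad\text{whenever }(f,\mathcal D)\text{ dominates }H.\tag{1}$$

### 6.1 A splitting lemma

Let $P$ be the finite set of positive values of $H$. A *measure* is a function $A:P\to[0,\infty)$. Write

$$|A|=\sum_hA(h),\qquad\Phi_A(t)=\sum_hA(h)\min(h,t).$$

For small $t$ we have $\Phi_A(t)=t|A|$, and for large $t$ we have $\Phi_A(t)=\sum_hhA(h)$.

Call a function on $[0,\infty)$ *admissible* if it is nonnegative, nondecreasing and concave. Every $\Phi_A$ is admissible, and so is a minimum of finitely many admissible functions.

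**Lemma 2 (Splitting).** *If $\varphi_1,\ldots,\varphi_r$ are admissible and $\Phi_A\le\sum_a\varphi_a$, then $A=\sum_aA_a$ for measures $A_a$ with $\Phi_{A_a}\le\varphi_a$.*

*Proof.* We begin with an observation.

$(*)$ For every admissible $\varphi$ there is a measure $G$ such that $\Phi_G=\varphi$ on $P$ and $\Phi_G\le\varphi$ everywhere.

To see this, interpolate linearly through $(0,0)$ and the points $(h,\varphi(h))$ for $h\in P$, and continue as a constant after the last point. The result is concave and lies below $\varphi$. It equals $\Phi_G$, where $G(h)$ is the drop in its slope at $h$.

Let $G_a$ be the measure that $(*)$ gives for $\varphi_a$. It suffices to find a decomposition with $\Phi_{A_a}\le\Phi_{G_a}$ on $P$, since the inequality then extends to all $t$ by interpolation. Define the symmetric form

$$\langle A,B\rangle=\sum_{h,t\in P}A(h)B(t)\min(h,t)=\sum_hA(h)\Phi_B(h)=\sum_tB(t)\Phi_A(t).$$

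Suppose no such decomposition exists. As the decomposition varies, the vectors $(\Phi_{A_a}(t))_{a,\,t\in P}$ form a compact convex set. This set is disjoint from the closed convex set of vectors that are coordinatewise at most $(\Phi_{G_a}(t))_{a,t}$. A strictly separating functional must have nonnegative coefficients, because the second set is closed downward. So there are measures $Y_a$ with

$$\sum_a\langle A_a,Y_a\rangle>\sum_a\langle G_a,Y_a\rangle\quad\text{for every decomposition }A=\sum_aA_a.$$

Apply $(*)$ to $\min_a\Phi_{Y_a}$ to get a measure $Y$. Choose the decomposition that assigns each mass $A(h)$ to an index $a$ minimizing $\Phi_{Y_a}(h)$. Then

$$\langle A,Y\rangle=\sum_a\langle A_a,Y_a\rangle>\sum_a\langle G_a,Y_a\rangle\ge\sum_a\langle G_a,Y\rangle=\sum_tY(t)\sum_a\varphi_a(t)\ge\langle A,Y\rangle,$$

a contradiction. ∎

### 6.2 Allocating the sealed mass

A *history* $\sigma$ is an ordered list of distinct coordinates of one block, together with their answers. Let $\mathcal D(\sigma)$ be the probability that $x\sim\mathcal D$ agrees with $\sigma$. Let $\mathcal D(\sigma,b)$ be the probability that it agrees with $\sigma$ and $f(x)=b$. When the next query $j$ is understood, $\sigma a$ denotes $\sigma$ extended by the answer $x_j=a$.

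We measure the remaining hardness of $f$ by

$$V_\sigma(t)=\min_T\ \mathbb E_{x\sim\mathcal D}\Big[\mathbf 1[x\text{ agrees with }\sigma]\cdot\big(\mathrm{cost}(T,x)+2t\cdot\mathbf 1[T(x)\ne f(x)]\big)\Big].$$

This is a minimum of finitely many affine functions with nonnegative coefficients, so it is admissible. Constant trees give

$$V_\sigma(t)\le2t\min_b\mathcal D(\sigma,b).\tag{2}$$

Querying $j$ and then continuing optimally gives

$$V_\sigma(t)\le\mathcal D(\sigma)+\sum_{a=\pm1}V_{\sigma a}(t).\tag{3}$$

**Lemma 3.** *There are measures $A_\sigma$ and $R_{\sigma,j}$, for all histories $\sigma$ and next queries $j$, such that $A_\emptyset(h)=\Pr[H=h]$ and*

$$A_\sigma=R_{\sigma,j}+\sum_{a=\pm1}A_{\sigma a},\qquad
\sum_hh\,R_{\sigma,j}(h)\le\mathcal D(\sigma),\qquad
|A_\sigma|\le2\min_b\mathcal D(\sigma,b).$$

*Proof.* We induct on the length of $\sigma$, maintaining the invariant $\Phi_{A_\sigma}\le V_\sigma$. For the empty history, this is domination.

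Given $\sigma$ and $j$, the invariant and (3) bound $\Phi_{A_\sigma}$ by a sum of three admissible functions: the constant $\mathcal D(\sigma)$ and the two functions $V_{\sigma a}$. Lemma 2 splits $A_\sigma$ into $R_{\sigma,j}$ and the two measures $A_{\sigma a}$, with

$$\Phi_{R_{\sigma,j}}\le\mathcal D(\sigma)\qquad\text{and}\qquad\Phi_{A_{\sigma a}}\le V_{\sigma a}.$$

Histories are ordered, so each $A_{\sigma a}$ is defined exactly once. Taking $t$ large in the first inequality gives the second claim. Taking $t$ small in the invariant and using (2) gives the third. ∎

### 6.3 The simulator for one block

Define

$$K(\sigma,b)=\mathcal D(\sigma,b)-\tfrac12|A_\sigma|.$$

By Lemma 3 this is nonnegative. Since $\mathcal D(\sigma,b)=\sum_a\mathcal D(\sigma a,b)$, we also have

$$K(\sigma,b)+\tfrac12|R_{\sigma,j}|=\sum_{a=\pm1}K(\sigma a,b).\tag{4}$$

The simulator sees a price $h$ and can buy a bit $b$, where $(h,b)$ is distributed as in Definition 1. If $h=0$, it buys $b$ immediately and the block is *open*. Otherwise the block is *sealed*. Given query $j$ after history $\sigma$, it acts as follows.

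> 1. **If the block is sealed,** then for each $a=\pm1$, answer $a$ and stay sealed with probability $A_{\sigma a}(h)/A_\sigma(h)$. With the remaining probability $R_{\sigma,j}(h)/A_\sigma(h)$, buy $b$, open the block, and go to step 2.
> 2. **If the block is open,** answer $a$ with probability proportional to $K(\sigma a,b)$.

The next proof shows that a zero denominator is encountered with probability zero. In that case the simulator may act arbitrarily.

**Lemma 4.** *Feed the simulator the queries of $\sigma$ in order. For every $b=\pm1$ and $h\in P$,*

$$\Pr[\text{answers }\sigma,\ \text{bit }b,\ \text{sealed},\ \text{price }h]=\tfrac12A_\sigma(h),$$
$$\Pr[\text{answers }\sigma,\ \text{bit }b,\ \text{open}]=K(\sigma,b).$$

*Consequently $\Pr[\text{answers }\sigma,\ \text{bit }b]=\mathcal D(\sigma,b)$. If the next query is $j$, then*

$$\Pr[\text{answers }\sigma,\ \text{bit }b,\ \text{this query causes a purchase at price }h]=\tfrac12R_{\sigma,j}(h).$$

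*Proof.* For the empty history, the first two identities are Definition 1. Assume they hold for $\sigma$.

Step 1 makes its random choice without looking at $b$. For each $b$ and $h$, it therefore sends mass $\frac12A_{\sigma a}(h)$ to the sealed state at $\sigma a$, and makes a purchase on mass $\frac12R_{\sigma,j}(h)$.

The mass entering step 2 with bit $b$ is then $K(\sigma,b)+\frac12|R_{\sigma,j}|$. By (4), this equals the normalizing constant of step 2. So exactly $K(\sigma a,b)$ of it receives answer $a$, which completes the induction. Adding the sealed and open masses gives $\mathcal D(\sigma,b)$. ∎

### 6.4 Proof of Theorem 3

It suffices to treat deterministic $T$, since both conclusions are preserved under mixtures. The priced algorithm runs $T$. It answers the queries to block $i$ with an independent copy of the simulator for $(h_i,y_i)$, and outputs whatever $T$ outputs.

A node $v$ of $T$ determines a history $\sigma_i$ for each block. The run reaches $v$ exactly when every simulator, fed the queries of its own $\sigma_i$, returns the answers of $\sigma_i$. Conditioned on $y$, these $k$ events are independent. By Lemma 4,

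$$\Pr[\text{reach }v\mid y]=\prod_{i=1}^k\frac{\mathcal D(\sigma_i,y_i)}{\pi_{y_i}}.$$

This is also the probability that $T$ reaches $v$ under $\mathcal D_y$, which proves item 1.

Now suppose $v$ queries coordinate $j$ of block $i$, and put $W=\prod_{l\ne i}\mathcal D(\sigma_l,y_l)/\pi_{y_l}$. By Lemmas 4 and 3, the expected payment made at $v$, conditioned on $y$, is

$$\frac W{2\pi_{y_i}}\sum_hh\,R_{\sigma_i,j}(h)\ \le\ \frac{W\,\mathcal D(\sigma_i)}{2\pi_{y_i}}
=\frac1{2\pi_{y_i}}\sum_b\pi_b\cdot\frac{W\,\mathcal D(\sigma_i,b)}{\pi_b}.$$

The last fraction is the probability that $T$ reaches $v$ under $\mathcal D_{y^{i\to b}}$. Summing over the nodes that query block $i$ proves item 2. ∎

### 6.5 A tail bound

**Lemma 5.** *In Theorem 3, suppose that $H=s\cdot\mathrm{Ber}(p)$ with $s>0$, and that $T$ has worst-case depth at most $q$. Let $N$ be the number of bits bought at price $s$, with $y$ random as in Definition 1. Then for all $z\ge1$,*

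$$\mathbb E[z^N]\le\exp\big((z-1)q/s\big).$$

*Proof.* We may assume that $T$ is deterministic. Fix times $t_1<\dots<t_r$ and a node $v$ at which the $t_r$th query is made, say to block $i$. Consider the event that the run reaches $v$ and makes a purchase at each of these times.

If the path to $v$ queries block $i$ at one of the times $t_1,\ldots,t_{r-1}$, the event is impossible, because a bit is bought only once. Otherwise its probability is a product over blocks, and the factor for block $i$ is $|R_{\sigma_i,j}|\le\mathcal D(\sigma_i)/s$. Replacing that factor by $\mathcal D(\sigma_i)$ gives the probability of reaching $v$ with purchases at $t_1,\ldots,t_{r-1}$.

Summing over $v$ and inducting on $r$, purchases occur at all $r$ times with probability at most $s^{-r}$. Hence $\mathbb E\binom Nr\le\binom qrs^{-r}$, and

$$\mathbb E[z^N]=\sum_r(z-1)^r\,\mathbb E\binom Nr\le\Big(1+\frac{z-1}s\Big)^q\le\exp\big((z-1)q/s\big).\qquad∎$$

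## 7 The strong composition theorem and its consequences

### 7.1 Proof of Theorem 1

Part I follows from Lemma 1 and (1).

For Part II, take any $(\mu,H)$ as in Definition 1. We define the *priced parity function of scale $M$*, denoted $f_M$. Its input has three independent parts:

- a header of $c_0$ bits naming a price $h\sim H$, where $c_0$ depends only on $H$;
- a bit $z$, distributed as $y_i$ conditioned on $h_i=0$ (arbitrarily if that event has probability zero);
- a body of $\lceil M\max H\rceil$ uniform bits.

If $h=0$, the value of $f_M$ is $z$. Otherwise it is the parity of the first $\lceil Mh\rceil$ body bits. On unused headers it is arbitrary. The pair $(h,f_M)$ has exactly the law of Definition 1.

A tree for $g\circ f_M$ can read every header and every $z$, and then run a priced algorithm, using at most $Mh+1$ queries for a purchase at price $h$. So with $c=c_0+2$,

$$\mathrm{Depth}(g\circ f_M,\varepsilon)\le M\cdot\mathrm{Price}_{\mu,H}(g,\varepsilon)+ck.$$

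Conversely, take a tree for $f_M$ and condition on a header with $h>0$. If the tree reads all the relevant body bits with probability $\alpha$, its cost is at least $\alpha Mh$ and its error is at least $(1-\alpha)/2$. Its cost plus $2t$ times its error is therefore at least $\min(Mh,t)$. So $f_M$ dominates $MH$, and (1) gives

$$\mathrm{Depth}(g\circ f_M,\varepsilon)\ge M\cdot\mathrm{Price}_{\mu,H}(g,\varepsilon).$$

Taking $H=H_f$ proves the second display of Part II. By Lemma 1, the first display is its special case $g=\mathrm{id}$. ∎

### 7.2 Proofs of the corollaries

*Proof of Corollary 1.* Let $d=\mathrm{Depth}(f,\delta)$. Every tree has cost at least $d$ or error greater than $\delta$. Therefore

$$\mathrm{cost}(T)+2t\cdot\mathrm{err}(T)\ge\min(d,2\delta t)=2\delta\min\Big(\frac d{2\delta},t\Big).$$

So $f$ dominates $\frac d{2\delta}\mathrm{Ber}(2\delta)$, and (1) applies. ∎

*Proof of Corollary 2.* Apply Theorem 3 with $H=\frac d{2\delta}\mathrm{Ber}(2\delta)$. The priced algorithm has the same advantage as the tree, and it buys at most $2\delta q/d$ live bits in expectation.

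Whether it buys any live bit is determined by $\rho$ and its coins. If it buys none, its conditional advantage is at most $|\mathbb E[g_\rho]|$. The other case has probability at most $2\delta q/d$. This proves the first claim.

For $\mu=0$ we have $\mathbb E_\rho[(\mathbb E g_\rho)^2]=\mathrm{Stab}_{1-2\delta}(g)$, so the second claim follows from Cauchy–Schwarz. ∎

*Proof of Corollary 3.* For the lower bound, take an algorithm attaining $\mathrm{Res}_{4\delta}(g,\nu/4)$, and let $N$ be the number of live bits it buys. Generate the restriction from independent uniform $u_i\in[0,1]$, with $i$ live when $u_i\le4\delta$.

Whenever the algorithm requests a new live bit, give it instead the unread live bit with the largest $u_i$. The live bits are independent and uniform, and $g$ depends on them only through their sum. So this substitution changes neither the error nor the distribution of $N$.

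Let $B=|\{i:2\delta<u_i\le4\delta\}|$, and let $E$ be the event $N>B$. If we halt the algorithm before purchase number $B+1$, it never sees a bit with $u_i\le2\delta$. Its error is then at least

$$\mathbb E_\rho\frac{1-|\mathbb E g_\rho|}2\ \ge\ \mathbb E_\rho\frac{1-(\mathbb E g_\rho)^2}4=\frac\nu2,$$

where $\rho$ has live probability $2\delta$. Halting adds at most $\Pr[E]$ to the error, so $\Pr[E]\ge\nu/4$.

Since $B\sim\mathrm{Bin}(k,2\delta)$, we have $\mathbb E[1/(B+1)]\le1/(2\delta k)$. By Cauchy–Schwarz,

$$\mathbb E[N]\ge\mathbb E[(B+1)\mathbf 1_E]\ge\frac{\Pr[E]^2}{\mathbb E[1/(B+1)]}\ge\frac{\nu^2\delta k}8.$$

Corollary 1, applied with $2\delta$ in place of $\delta$, gives the lower bound.

For the upper bound we use the following fact, proved in [BKST23] as part of their lower bound on advantage. If $(y_i,z_i)$ are independent pairs of bits, with $y_i$ uniform and $\mathbb E[y_iz_i]\ge\alpha\ge0$, then some Boolean function of $z$ has advantage at least $\mathrm{Stab}_{\alpha^2}(g)$ on $g(y)$.

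Run an optimal tree of error $\delta/2$ independently on each block. The fact gives advantage at least $\mathrm{Stab}_{(1-\delta)^2}(g)\ge\mathrm{Stab}_{1-2\delta}(g)=1-2\nu$. ∎

*Proof of Corollary 4.* Let $d=\mathrm{Depth}(f,\delta)$, which we may assume is positive. Use $H=\frac d{2\delta}\mathrm{Ber}(2\delta)$. Put $L=2\delta k$ and $r=(1-\eta/2)L$.

If a live bit remains unbought, the parity is uniform given the priced algorithm's view. So the advantage is at most

$$\Pr[\mathrm{Bin}(k,2\delta)\le r]+\Pr[N\ge r].$$

The first term is at most $e^{-\eta^2L/8}$ by the Chernoff bound. For the second, apply Lemma 5 with $z=1+\eta/2$, using $q/s\le(1-\eta)L$ and $\ln z\ge\eta/2-\eta^2/8$:

$$\Pr[N\ge r]\le\exp\Big(\tfrac\eta2(1-\eta)L-r\ln z\Big)\le e^{-\eta^2L/8}.\qquad∎$$

## 8 The necessity of error reduction

### 8.1 Proof of Theorem 2

Put $p=8\varepsilon/\Delta$ and $d=\overline{\mathrm R}_p(f)$. We may assume $d>0$.

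**A hard distribution.** Consider the finite game between a tree and an input with payoff

$$\frac{\mathrm{cost}(T,x)}d+\frac{\mathbf 1[T(x)\ne f(x)]}p.$$

Every randomized tree has an input on which its error exceeds $p$ or its expected cost is at least $d$. By the minimax theorem, there is a distribution under which every tree satisfies $\mathrm{cost}(T)/d+\mathrm{err}(T)/p\ge1$. Constant trees show that both values of $f$ have positive probability under it.

Let $\mathcal D$ be the equal mixture of its two conditionals given $f$. Pointwise, $\mathcal D$ is at least half the original distribution. So under $\mathcal D$,

$$\frac{\mathrm{cost}(T)}{d/2}+\frac{2\,\mathrm{err}(T)}p\ge1.$$

It follows that $\mathrm{cost}(T)+2t\cdot\mathrm{err}(T)\ge\min(d/2,pt)$. Thus $(f,\mathcal D)$ is balanced and dominates $s\cdot\mathrm{Ber}(p)$, where $sp=d/2$.

**The priced algorithm.** Let $Q=\overline{\mathrm R}_\varepsilon(g\circ f)$, and apply Theorem 3 to an optimal randomized tree. Since $\mu=0$, the live set is independent of $y$. We may therefore run the priced algorithm on all strings $y$ with the same live set and the same coins. For $y$ in the domain of $g$, let $F_y$ be the event that it fails on $y$. Item 1 gives $\Pr[F_y]\le\varepsilon$.

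Let $(U,E)$ be a subgraph of the sensitivity graph with minimum degree $\Delta$. Consider an edge $\{y,y'\}\in E$ in direction $i$. If $i$ is live and is not bought on $y$, then the runs on $y$ and $y'$ coincide, so one of them fails. Combining this with item 2,

$$\frac{q_i(y)+q_i(y')}2\ \ge\ s\Big(p-\Pr[i\text{ live},F_y]-\Pr[i\text{ live},F_{y'}]\Big).\tag{5}$$

**Summing over edges.** Let $X_y$ be the number of edges of $E$ at $y$ whose direction is live. It is binomial, with mean $m_y=p\deg(y)\ge8\varepsilon$. Every integer $X\ge0$ satisfies $X\le1+\sqrt{X(X-1)}$. So Cauchy–Schwarz gives

$$\mathbb E[X_y\mathbf 1_{F_y}]\le\varepsilon+\sqrt{\varepsilon\,\mathbb E[X_y(X_y-1)]}\le\varepsilon+\sqrt\varepsilon\,m_y\le\frac{m_y}4.$$

Now sum (5) over $E$, using $\sum_iq_i(y)\le Q$ and $\sum_ym_y=2p|E|$:

$$\frac{|U|\,Q}2\ \ge\ s\Big(p|E|-\sum_{y\in U}\frac{m_y}4\Big)=\frac{sp|E|}2.$$

Since $|E|\ge\Delta|U|/2$ and $sp=d/2$, we conclude that $Q\ge\Delta d/4$. ∎

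### 8.2 Proof of Corollary 5

We may assume that $g$ is nonconstant. Its sensitivity graph has average degree $\mathrm{Inf}(g)$. Repeatedly deleting vertices of degree below half this average cannot remove all the edges. Hence $\Delta=\Delta(g)\ge\mathrm{Inf}(g)/2$.

Let $f$ be majority on $n$ bits, with $n$ a large multiple of $3$, under the promise that exactly $2n/3$ bits equal the majority value. Reading a random position of block $i$ implements a noisy query to $y_i$. Amplify the noisy algorithm to error $1/64$, at a constant factor in cost. By Theorem 2, it then suffices to show that

$$d:=\overline{\mathrm R}_{1/(8\Delta)}(f)\ge\tfrac12\log_6(2\Delta).$$

This is immediate for large $n$ if $d>n/12$, so assume $d\le n/12$. On a uniformly random positive input, an optimal tree outputs $+1$ within $2d$ queries with probability at least $\frac14$. On a uniformly random negative input, each answer among the first $n/6$ has conditional probability at least $\frac16$. So every leaf of depth at most $2d$ is at least $6^{-2d}$ times as likely under negative inputs as under positive ones. The error bound now gives $1/(8\Delta)\ge6^{-2d}/4$, as required. ∎

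## References

- [BB19] E. Blais and J. Brody. Optimal separation and strong direct sum for randomized query complexity. CCC 2019.
- [BB20] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020.
- [BB25] S. Ben-David and E. Blais. Direct product theorems for randomized query complexity. FOCS 2025.
- [BBGM22] S. Ben-David, E. Blais, M. Göös, and G. Maystre. Randomised composition and small-bias minimax. FOCS 2022.
- [BE26] S. Ben-David and M. H. Ebtehaj. Distributional quantum query complexity. arXiv:2610.06835.
- [BGKW20] S. Ben-David, M. Göös, R. Kothari, and T. Watson. When is amplification necessary for composition in randomized query complexity? RANDOM 2020.
- [BKLS20] J. Brody, J. T. Kim, P. Lerdputtipongporn, and H. Srinivasulu. A strong XOR lemma for randomized query complexity. arXiv:2007.05580.
- [BKS99] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.
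- [BKST23] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. A strong composition theorem for junta complexity and the boosting of property testers. FOCS 2023.
- [BKST24] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. A strong direct sum theorem for distributional query complexity. CCC 2024.
- [BS13] D. Brown and J. Smith. Optimal sequential exploration: bandits, clairvoyants, and wildcats. Operations Research, 2013.
- [CCHS24] S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. Preprint, 2024.
- [CFG+02] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. JCSS, 2002.
- [Dru12] A. Drucker. Improved direct product theorems for randomized query complexity. Computational Complexity, 2012.
- [FRPU94] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
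- [GLSS19] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP 2019.
- [GLX25] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. COLT 2025.
- [GM21] M. Göös and G. Maystre. A majority lemma for randomised query complexity. CCC 2021.
- [Hoz24] W. Hoza. A technique for hardness amplification against AC⁰. CCC 2024.
- [OD02] R. O'Donnell. Hardness amplification within NP. STOC 2002.
- [PP26] S. Pednekar and S. Podder. Composition theorem for randomized query complexity. arXiv:2611.08574.
- [Saw26] P. Sawettamalya. Weak composition theorems for randomized communication. arXiv:2611.16192.
- [Sha03] R. Shaltiel. Towards proving strong direct product theorems. Computational Complexity, 2003.
- [Str65] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.
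- [Whi80] P. Whittle. Multi-armed bandits and the Gittins index. J. Roy. Statist. Soc. B, 1980.

## Appendix A. Counterexamples to natural composition theorems

Let $g$ be the OR of $2^w$ disjoint ANDs of width $w$, so that $k=w2^w$. Fix $\delta=e^{-8}$ and an integer $M\ge k$, and let $w\to\infty$. We use two balanced inner functions.

- $f_{\mathrm{erase}}$ is the priced parity function of Section 7.1, with $\mu=0$, $H=\mathrm{Ber}(2\delta)$ and scale $M/(2\delta)$.
- $f_{\mathrm{flip}}(z,u)=z\prod_{j=1}^Mu_j$. Here $z$ is a uniform bit. Independently, $u$ has parity $-1$ with probability $\delta$ and is uniform given its parity.

At error $\gamma$, both cost curves equal $M\max(0,1-\gamma/\delta)+O(1)$. For $f_{\mathrm{erase}}$, this follows from Section 7.1. For $f_{\mathrm{flip}}$, reading $z$ achieves error $\delta$ and reading everything achieves error $0$. Any leaf that has not read all of $u$ has conditional error at least $\delta$.

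**Lemma 6.** *We have*

$$\mathrm{Depth}(g\circ f_{\mathrm{erase}},0)=O(Mwe^{2\delta w}),\qquad
\mathrm{Depth}(g\circ f_{\mathrm{flip}},\tfrac13)=\Omega(Me^{4\delta w}),$$

*and $\mathrm{Depth}(g,\frac13)=\Omega(2^w)$ under the uniform distribution.*

*Proof.* For the first bound, buy all the bits of every term that has no free false bit. The expected number of such terms is $2^w\big(\frac{1+2\delta}2\big)^w\le e^{2\delta w}$. The additive $O(k)$ from Section 7.1 is absorbed because $M\ge k$.

Both lower bounds follow from one observation. Suppose that, given some side information, the terms are satisfied independently with probabilities $P_j$. Call a term *small* if $P_j\le\theta$, where $\theta=o(1)$. Assume that the sum of $P_j$ over small terms tends to $1$ in probability, and that the expected sum over the other terms tends to $0$.

Consider an algorithm that inspects $o(1/\theta)$ terms in expectation. It finds a satisfied term with probability $o(1)$. With probability $1-o(1)$, the uninspected terms have $\prod_j(1-P_j)=1/e+o(1)$. Its error is thus at least $1/e-o(1)>\frac13$. So error $\frac13$ requires $\Omega(1/\theta)$ inspections.

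For $g$ itself, take no side information and $\theta=2^{-w}$.

For $g\circ f_{\mathrm{flip}}$, reveal all the bits $z$. The first $M-1$ queries to each string $u$ can be answered with fair coins, and the last by inspecting the corresponding term. A tree of expected cost $q$ therefore gives an algorithm that inspects at most $q/M$ terms in expectation.

Take $\theta=\delta^{\delta w/2}=e^{-4\delta w}$. A term with at least $\delta w/2$ false $z$-bits is small. So the expected sum of $P_j$ over terms that are not small is at most $\Pr[\mathrm{Bin}(w,\delta)<\delta w/2]=o(1)$. The sum over small terms has mean $1-o(1)$ and variance at most $\theta$. The observation gives $q=\Omega(M/\theta)$. ∎

**Counterexample to Conjecture 1.** Tribes is noise sensitive at every constant rate [BKS99]. We have

$$\mathrm{Depth}(g,\tfrac13)\cdot\mathrm{Depth}(f_{\mathrm{erase}},\tfrac\delta2)=\Omega(M2^w),$$

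which exceeds $\mathrm{Depth}(g\circ f_{\mathrm{erase}},0)$ by a factor $k^{\Omega(1)}$.

**Counterexample to Conjecture 2.** The two inner functions have the same mean, and the same cost curve up to an additive constant. Yet approximating $g\circ f_{\mathrm{flip}}$ with error $\frac13$ costs $\Omega(e^{2\delta w}/w)=k^{\Omega(1)}$ times as much as computing $g\circ f_{\mathrm{erase}}$ with no error.
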